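# The Optimal Hölder Exponent for Wasserstein Propagation of Soft Labels in the Continuum Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft semi-supervised learning (SSL) predicts a probability distribution at each vertex of a graph. Wasserstein propagation does this by minimising squared transport distances between neighbours. We determine how regular its output is in the continuum limit, where the vertices fill a ball of $\mathbb R^p$ uniformly. The output is then an energy-minimising map into the 2-Wasserstein space over a compact ground set $M\subset\mathbb R^d$.

For $p=3,4,5$, every such map is Hölder continuous in the interior with exponent

$$\alpha_p=\sqrt{\frac{1+\sqrt{p-1}}{3-\sqrt{p-1}}}-\frac{p-2}{2}.$$

The estimate depends on the energy, but not on $M$ or $d$. This is the best exponent valid for all compact $M$, and it is attained when $M$ is a round cone. For $p=2$, every exponent below $\alpha_2=1$ is valid.

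For $p\ge6$ and a suitable non-convex $M$, the discontinuities can be dense. A bound on the likelihood ratios of the permitted labels restores Hölder continuity in every dimension. For Euclidean balls $M$, Lipschitz continuity can fail when $p\ge5$, and no positive exponent works for all $d$ when $p\ge6$.

## 1 Introduction

Graph-based SSL rests on the premise that nearby vertices should receive similar labels. For numerical labels, propagation delivers this, because its continuum limit is a harmonic function. Solomon et al. (2014) extended propagation to distribution-valued labels using the Wasserstein distance. Gao et al. (2019) carried the method over to hypergraphs, and Yadati et al. (2021) brought the same geometry to neural networks on hypergraphs.

However, the guarantees in the last two works assume that the histogram bins lie on a line. Yadati et al. identify the missing linear structure of the Wasserstein space as the main obstacle. On a line, quantile functions restore that structure. In higher dimensions the Wasserstein space is positively curved, and the standard regularity theory of harmonic maps into metric spaces does not apply. This leaves a basic question: how different can the predictions at two nearby points be?

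We answer this question for the continuum problem and make the following contributions.

- We prove an interior Hölder estimate with exponents $\alpha_3\approx0.734$, $\alpha_4\approx0.468$ and $\alpha_5\approx0.232$, and with every exponent below one for $p=2$. It holds for every compact ground set and assumes no densities (Theorem 1, Section 4).
- We prove an interior Hölder estimate for every $p\ge2$ when the permitted labels have bounded likelihood ratios (Theorem 2, Section 4).
- We show that $\alpha_3,\alpha_4,\alpha_5$ are attained over cones, and that continuity fails over some non-convex ground sets for $p\ge6$ (Theorem 3, Section 5). We also construct singular minimisers over Euclidean balls (Theorem 4, Section 5).

## 2 Related Work

**Graph-based soft SSL:** For labels on a line, Solomon et al. (2014) reduce propagation to scalar Dirichlet problems, and Gao et al. (2019) prove algorithmic stability. Yadati et al. (2021) prove stability of a one-layer network trained with a modified gradient. We study the spatial regularity of propagation, with no restriction to a line.

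**Harmonic maps into Wasserstein space:** The energy and its dual problem are due to Brenier (2003); see also Solomon et al. (2013). For convex $M$, Lavenant (2019) proves existence, duality and a maximum principle. He analyses two special cases in detail: labels on a line and elliptically contoured families. Lavenant (2024) studies the energy as a convex relaxation of the ordinary Dirichlet energy. Our certificates of minimality are solutions of Brenier's dual problem.

**Regularity of minimisers:** Minimisers into non-positively curved spaces are locally Lipschitz (Korevaar & Schoen, 1993). Almgren's $Q$-valued minimisers are Hölder continuous, with an exponent depending on $Q$ (De Lellis & Spadaro, 2011). Ordinary sphere-valued minimisers are already singular in dimension three, as $\xi/|\xi|$ shows (Lin, 1987). A related threshold at dimension five appears for maps into large spheres in Karpukhin & Stern (2022).

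**Techniques used:** Deriving monotonicity from variations of the domain is standard (Price, 1983). Excluding cones by a second variation with radial test functions goes back to Simons (1968) and, for maps, to Schoen & Uhlenbeck (1984). The product of groups in Appendix A.6 is a finite version of the holonomy map of Terng & Thorbergsson (1995); see also Lebedeva et al. (2019).

## 3 Method

We first describe the problem and then the perturbation on which the estimates rest.

### 3.1 Soft SSL and its continuum limit

Let $M\subset\mathbb R^d$ be compact, and equip $\mathcal P(M)$ with the distance $W_2$ of $\mathbb R^d$. Wasserstein propagation minimises $\sum_{i\sim j}W_2^2(\mu_i,\mu_j)$ with the known labels held fixed. If the vertices fill a domain and are joined at distance at most $\varepsilon$, the objective becomes

$$\varepsilon^{-p-2}\iint_{|\xi-\xi'|\le\varepsilon}W_2^2(\mu_\xi,\mu_{\xi'})\,d\xi\,d\xi'.$$

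For convex $M$, this Γ-converges to a multiple of the energy below, minimised over $v$ (Lavenant, 2019, Theorem 3.26). We use this fact only as motivation.

### 3.2 Harmonic labellings

Let $\mathcal C\subseteq\mathcal P(M)$ be a closed set of permitted labels that is convex under mixtures. A *labelling* of a ball $B\subset\mathbb R^p$ consists of a Borel map $\xi\mapsto\mu_\xi\in\mathcal C$ and Borel velocities $v_1,\dots,v_p:B\times M\to\mathbb R^d$. They must satisfy, in the weak sense in $\xi$,

$$\partial_i\int f\,d\mu_\xi=\int\nabla f\cdot v_i\,d\mu_\xi\qquad\text{for all } f\in C^1(\mathbb R^d). \tag{1}$$

We also require the energy $E$ to be finite, where

$$g_{ij}(\xi)=\int v_i\cdot v_j\,d\mu_\xi,\qquad e=\operatorname{tr}g,\qquad E(\mu,v)=\int_Be .$$

A *competitor* is a labelling that agrees with $(\mu,v)$ outside a compact subset of $B$. The labelling is *$\mathcal C$-harmonic* if no competitor has smaller energy. For $\mathcal C=\mathcal P(M)$ we simply say *harmonic*. Every solution of the Dirichlet problem of Brenier and Lavenant, with its optimal velocities, is harmonic.

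**Example application:** Fix a reference probability measure on $M$. A softmax with logits in $[-b,b]$ has density in $[e^{-2b},e^{2b}]$. All densities in this range form a valid set $\mathcal C$, and $\nu\le e^{4b}\nu'$ for all $\nu,\nu'\in\mathcal C$.

### 3.3 Randomised reparametrisation

Let $Z$ be uniform on the sphere of radius $\sqrt p$ in $\mathbb R^p$, so that $\mathbb EZZ^\top=I$. Take $U\in C_c^\infty(B;\mathbb R^{p\times p})$ and antisymmetric matrix fields $A_1,\dots,A_p$ that are smooth near $\operatorname{supp}U$. For small $t$, put

$$\Phi=\xi+tU(\xi)Z,\qquad \tilde\mu_\xi=\mathbb E\,\mu_\Phi,\qquad W_i=\partial_iU+UA_i .$$

The law of $Z$ is rotation invariant, so $\mathbb E[(A_iZ)\cdot\nabla_Z(F\circ\Phi)]=0$ for smooth $F$. With $\mathbf e_i$ denoting the coordinate vectors, this gives

$$\partial_i\,\mathbb EF(\Phi)=\mathbb E\big[\nabla F(\Phi)\cdot(\mathbf e_i+tW_iZ)\big].$$

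The identity extends to $F\in W^{1,1}_{\rm loc}$, because the maps $\xi\mapsto\Phi$ are uniformly bi-Lipschitz. Hence $\tilde\mu$ satisfies (1) with

$$\tilde v_i\tilde\mu_\xi=\mathbb E\sum_j(\mathbf e_i+tW_iZ)_j\,v_j(\Phi,\cdot)\,\mu_\Phi .$$

It is a competitor, since it takes values in $\mathcal C$. If $\mu$ is $\mathcal C$-harmonic, minimality and Cauchy–Schwarz give

$$\int\Big(\mathbb E\sum_ig(\Phi)\big[\mathbf e_i+tW_iZ,\ \mathbf e_i+tW_iZ\big]-e\Big)d\xi\ \ge0 . \tag{2}$$

The $A_i$ do not change $\tilde\mu$. They change how the noise at neighbouring points is coupled. Optimising this coupling, together with the shape of $U$, produces the exact exponent.

## 4 Theoretical Analysis: Regularity Bound

We first turn minimality into two linear conditions on $g$. We then deduce decay of the energy, and finally state the two regularity theorems. Throughout,

$$k=p-2,\quad n=p-1,\quad r=|\xi|,\quad \omega=\xi/r,\quad \Pi=\omega\omega^\top,\quad P=I-\Pi .$$

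A dot denotes the derivative in $\tau=\log r$. For an exponent $\alpha$, we write $\kappa=\alpha+k/2$.

### 4.0.1 Variation bound

Let $\mu$ be $\mathcal C$-harmonic on $B_1$. Inequality (2) is linear in $g$ and also holds for small translates of $g$. It therefore holds for mollifications of $g$ on slightly smaller balls. The same is true of the corresponding inequality for a deterministic reparametrisation $\xi+tY(\xi)$. We may thus assume that $g$ is smooth and positive semidefinite, provided that our constants do not depend on the mollification.

Differentiating the deterministic inequality at $t=0$ gives

$$2\operatorname{div}g=\nabla e. \tag{3}$$

In (2), the term of order $t$ vanishes. The term of order $t^2$ gives

$$\int\Big(\tfrac12\,UU^\top\!:\nabla^2e+2\sum_{i,j,l}\partial_lg_{ij}\,(W_iU^\top)_{jl}+\sum_ig:W_iW_i^\top\Big)\ge0 . \tag{4}$$

Define the scaled energy and the radial and tangential energies on spheres by

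$$\Theta(r)=r^{-k}\!\int_{B_r}e,\qquad \mathsf R=r^{1-k}\!\int_{\partial B_r}g:\Pi,\qquad \mathsf T=r^{1-k}\!\int_{\partial B_r}g:P .$$

Differentiation gives $\dot\Theta+k\Theta=\mathsf R+\mathsf T$. Testing (3) with $\xi$ on $B_r$ gives $\mathsf T-\mathsf R=k\Theta$. Hence

$$\mathsf R=\tfrac12\dot\Theta,\qquad \mathsf T=k\Theta+\tfrac12\dot\Theta . \tag{5}$$

In particular, $\Theta$ is non-decreasing.

### 4.0.2 Decay bound

Fix real numbers $c,u$ and $\zeta\in C_c^\infty(-\infty,-\frac12)$. In (4), choose

$$U=r^{1-k/2}\zeta(\tau)\,(c\,\Pi+P),\qquad A_i=\frac{1-u}{r}\big(\mathbf e_i\omega^\top-\omega\mathbf e_i^\top\big). \tag{6}$$

Integrate by parts to remove all derivatives from $g$. By rotation and scaling symmetry, the result has the form

$$\int r^{-k}\,g:\big(q_R[\zeta]\,\Pi+q_T[\zeta]\,P\big)\,d\xi=\int\big(q_R[\zeta]\,\mathsf R+q_T[\zeta]\,\mathsf T\big)\,d\tau\ge0 .$$

Here $q_R,q_T$ are quadratic forms in $(\zeta,\dot\zeta,\ddot\zeta)$ with constant coefficients. By (5) and one more integration by parts,

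$$\int\Theta\,\mathcal J[\zeta]\,d\tau\ge0,\qquad \mathcal J=k\,q_T-\tfrac12\tfrac{d}{d\tau}(q_R+q_T). \tag{7}$$

**Lemma 1** *We have $\mathcal J[e^{-\alpha\tau}]=J(\alpha)e^{-2\alpha\tau}$, where*

$$J(\alpha)=(k+\alpha)\big(\kappa^2-k+u^2-4\alpha cu\big)+\alpha c^2\big(\kappa^2+nu^2\big). \tag{8}$$

*For $p\in\{3,4,5\}$, there are $c,u$ such that $J(\alpha_p)=0$ and $J'(\alpha_p)>0$.*

The computation is in Appendix A.1.

**Lemma 2** *Let $\mu$ be $\mathcal C$-harmonic on $B_1$. Then $\Theta(r)\le Cr^{2\alpha}\Theta(1)$ for $0<r\le1$ in each of the following cases:*

1. *$p\in\{3,4,5\}$ and $\alpha=\alpha_p$;*
2. *$p=2$ and $0<\alpha<1$;*
3. *$p\ge2$, $\nu\le\Gamma\nu'$ for all $\nu,\nu'\in\mathcal C$, and $\alpha=c_p/\Gamma$ for a suitable $c_p\in(0,1)$.*

*The constant $C$ depends only on $p$ and $\alpha$.*

*Proof.* Cases 2 and 3 are in Appendix A.2. For case 1, take $c,u$ from Lemma 1. Fix $\tau_0\le-2$ and $0<\varepsilon\le1$, and let

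$$\chi(\tau)=\big(1+e^{-\varepsilon(\tau-\tau_0)}\big)^{-1}.$$

Then $\dot\chi=\varepsilon\chi(1-\chi)$. The second and third derivatives of $\chi$ are $O(\varepsilon^2\chi(1-\chi))$.

The expression $e^{2\alpha\tau}\mathcal J[e^{-\alpha\tau}\chi]$ is a quadratic form with constant coefficients in $\chi$ and its first three derivatives. Substituting exponentials shows that the coefficient of $\chi^2$ is $J(\alpha)=0$ and that of $\chi\dot\chi$ is $-J'(\alpha)$. So, for a small $\varepsilon$ depending only on $p$,

$$\mathcal J[e^{-\alpha\tau}\chi]\le-\tfrac12\,\varepsilon J'(\alpha)\,e^{-2\alpha\tau}\chi^2(1-\chi).$$

Apply (7) with $\zeta=e^{-\alpha\tau}\chi\psi$, where $\psi$ is a fixed cutoff that equals $1$ for $\tau\le-1$ and is supported in $\tau<-\frac12$. This is allowed: smoothness of $g$ gives $\Theta=O(e^{2\tau})$, and $\alpha<1$, so the error from a further cutoff at $-\infty$ tends to zero. We obtain

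$$\int_{-\infty}^{-1}\Theta\,e^{-2\alpha\tau}\chi^2(1-\chi)\,d\tau\le C\,\Theta(e^{-1/2}).$$

On $[\tau_0,\tau_0+1]$ we have $\frac12\le\chi\le\frac34$. Monotonicity of $\Theta$ now gives $\Theta(e^{\tau_0})\le Ce^{2\alpha\tau_0}\Theta(e^{-1/2})$. Remove the mollification. Radii larger than $e^{-2}$ are covered by monotonicity. ∎

### 4.1 Putting everything together

**Theorem 1** *Let $2\le p\le5$. Let $\alpha=\alpha_p$ if $p\ge3$, and let $\alpha\in(0,1)$ be arbitrary if $p=2$. After modification on a null set, every $\mathcal C$-harmonic labelling of $B_R$ satisfies*

$$W_2(\mu_\xi,\mu_{\xi'})\le C\Big(\frac{|\xi-\xi'|}{R}\Big)^{\alpha}\big(R^{2-p}E(\mu,v)\big)^{1/2}\qquad(\xi,\xi'\in B_{R/2}), \tag{9}$$

*where $C$ depends only on $p$ and $\alpha$. If $M$ is convex and $\mathcal C=\mathcal P(M)$, the last factor can be replaced by $\operatorname{diam}M$.*

**Theorem 2** *Let $p\ge2$, and suppose that $\nu\le\Gamma\nu'$ for all $\nu,\nu'\in\mathcal C$. After modification on a null set, every $\mathcal C$-harmonic labelling of $B_R$ satisfies (9) with $\alpha=c_p/\Gamma$ and $C=C(p,\Gamma)$.*

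*Proof of both theorems.* Rescale to $R=1$. Lemma 2, applied to balls of radius $\frac14$, gives

$$\int_{B_r(\xi_0)}e\le Cr^{p-2+2\alpha}\int_{B_{7/8}}e\qquad(|\xi_0|\le\tfrac58,\ r\le\tfrac14).$$

Let $\mu^\delta$ and $e^\delta$ be the mollifications of $\mu$ and $e$ in $\xi$. Then $\mu^\delta$ solves a continuity equation along each segment, with speed at most $\sqrt{e^\delta}$. By the Benamou–Brenier inequality (Ambrosio et al., 2008, Theorem 8.3.1), the function $\xi\mapsto W_2(\mu^\delta_\xi,\mu^\delta_{\xi'})$ has gradient of norm at most $\sqrt{e^\delta}$.

Morrey's theorem states that a bound $\int_{B_r}|\nabla F|^2\le\Lambda^2r^{p-2+2\alpha}$ on all small balls implies a local $C^{0,\alpha}$ seminorm of at most $C\Lambda$ (Gilbarg & Trudinger, 2001, Theorem 7.19). This proves (9) for $\mu^\delta$, uniformly in $\delta$. Since $\mu^\delta_\xi\to\mu_\xi$ weakly for almost every $\xi$, (9) follows.

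Now let $M$ be convex and $\mathcal C=\mathcal P(M)$. Fix $x_0\in M$ and a cutoff $\psi(\xi)$. Push $\mu_\xi$ forward by $x\mapsto x-t\psi^2(x-x_0)$, and differentiate the resulting bound on the energy at $t=0^+$. This gives

$$\int\psi^2e\le2\operatorname{diam}M\int|\psi||\nabla\psi|\sqrt e .$$

Hence $\int_{B_{7/8}}e\le C(\operatorname{diam}M)^2$. ∎

## 5 Extremal Examples

We now test the estimates against explicit minimisers. The proofs are in Appendices A.3–A.6.

### 5.1 Setup

For $0<a<1$, let

$$M_a=\big\{\big(a\rho\theta,\sqrt{1-a^2}\,\rho\big):\ 0\le\rho\le1,\ \theta\in S^{n}\big\}\subset\mathbb R^{p+1}.$$

This is a round cone with metric $d\rho^2+a^2\rho^2d\theta^2$. Define $\alpha>0$ by $\alpha(\alpha+k)=na^2$. The *cone labelling* of $B_1$ puts a unit mass at $(\rho,\theta)=(r^\alpha,\omega)$. Its velocities are the derivatives of this point. It satisfies $W_2(\mu_\xi,\mu_0)=|\xi|^\alpha$.

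### 5.2 Results

**Theorem 3**

*(a) For $p\in\{3,4,5\}$, the cone labelling with $\alpha=\alpha_p$ is harmonic. Thus Theorem 1 fails for every larger exponent.*

*(b) Let $p\ge6$, and let $\bar\xi$ consist of the first six coordinates of $\xi$. Then $\xi\mapsto\delta_{\bar\xi/|\bar\xi|}$ is harmonic for $M=S^5$. For a suitable compact $M\subset\mathbb R^7$, there is a harmonic labelling all of whose representatives are discontinuous on a dense set.*

**Theorem 4** *Let $M$ be the closed unit ball of $\mathbb R^d$. In each of the following cases, there is a harmonic labelling of $B_1$ with $W_2(\mu_\xi,\mu_0)=|\xi|^\alpha$:*

*(a) $p=5$, $d=8$ and $\alpha=(\sqrt{13}-3)/2\approx0.303$;*

*(b) $p=6$, $d=64N$ and $\alpha(\alpha+4)=5/(4N^2)$, for every sufficiently large integer $N$.*

*Both labellings remain harmonic in larger dimensions $p$ when extended to be constant in the additional variables.*

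### 5.3 Discussion

The transition at $p=6$ is visible in (8). For $c=u=\alpha=0$, we get $J=k(k^2/4-k)$, which is negative exactly when $2<p<6$. Theorem 3(a) shows that infinitesimal randomisation determines the exponent completely: the cone at which it stops lowering the energy is a global minimiser.

Three questions are not settled here:

- For convex $M$ alone, the best exponent may exceed $\alpha_p$. When $p=5$, our results place it between $\sqrt3-\frac32$ and $(\sqrt{13}-3)/2$.
- For a fixed convex $M$ and $p\ge6$, we do not decide whether all harmonic labellings are continuous.
- We prove no estimate on a finite graph.

## 6 Conclusion

We have determined the best interior Hölder exponent for continuum Wasserstein propagation over arbitrary compact ground sets, in domain dimensions three, four and five. The estimate uses only the ability to mix labels, which takes the place of the missing linear structure. In higher dimensions continuity can fail, and bounded likelihood ratios restore it.

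## A Appendix

The appendix contains:

1. The proof of Lemma 1
2. The remaining cases of Lemma 2
3. A criterion for minimality
4. A family of certificates on cones
5. The proof of Theorem 3
6. The proof of Theorem 4

### A.1 Proof of Lemma 1

For $\zeta=e^{-\alpha\tau}$, (6) reads $U=r^m(c\Pi+P)$ with $m=1-\kappa$. Put $\ell=2m-1+n=2-2\alpha$. In the radial direction, and in a unit direction $\mathbf e\perp\omega$,

$$W_\omega=mr^{m-1}(c\Pi+P),\qquad W_{\mathbf e}=r^{m-1}\big((c-u)\,\mathbf e\omega^\top+(cu-1)\,\omega\mathbf e^\top\big).$$

For any smooth function $F$ of $\omega$, we have

$$\sum_l\partial_l\big(r^{2m-1}\omega_lF\big)=\ell r^{2m-2}F,\qquad \sum_l\partial_l\big(r^{2m-1}\omega_iP_{jl}\big)=r^{2m-2}(P-n\Pi)_{ij}.$$

After integration by parts, the three terms of (4) therefore pair $g$ with $r^{2m-2}$ times, respectively,

$$\begin{aligned}
&\tfrac12\ell\big(c^2(\ell+1)-n\big)I,\\
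&-2\big[mc^2\ell\,\Pi+c(c-u)\ell\,P+(m+cu-1)(P-n\Pi)\big],\\
&\big(m^2c^2+n(cu-1)^2\big)\Pi+\big(m^2+(c-u)^2\big)P .
\end{aligned}$$

Adding them and omitting the factor $e^{-2\alpha\tau}$ gives

$$\begin{aligned}
q_R&=c^2\big[k^2/4+(1-\alpha)(k+\alpha)+nu^2\big]-n(k+\alpha),\\
q_T&=c^2\alpha(2\alpha-1)-4\alpha cu+u^2+\kappa^2-k+n\alpha .
\end{aligned}$$

Now $J=\alpha q_R+(k+\alpha)q_T$, which is (8).

Put $L=4\alpha(\alpha+k)=4\kappa^2-k^2$ and $V=\kappa^2+nu^2$. The minimum of (8) over $c$ is attained at $c=2(k+\alpha)u/V$ and equals

$$(k+\alpha)\big(\kappa^2-k+u^2-Lu^2/V\big). \tag{10}$$

Let $s=\sqrt n$ and $\beta=2-(s-1)^2\in[1,2)$. At $\alpha=\alpha_p$ we have $\kappa^2=(1+s)/(3-s)$ and $k=s^2-1$. Direct substitution gives

$$L=\beta^2\kappa^2,\qquad \kappa^2-k=\kappa^2(2-s)^2=\kappa^2(\beta-1)^2/n . \tag{11}$$

At this value of $\alpha$, choose $u^2=\kappa^2(\beta-1)/n$, so that $V=\beta\kappa^2$, and choose the minimising $c$. The second factor of (10) is then $\kappa^2-k-\kappa^2(\beta-1)^2/n=0$.

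Since $\partial_cJ=0$ there, $J'(\alpha_p)$ is the derivative of (10) with $u$ fixed:

$$J'(\alpha_p)=2\kappa(k+\alpha_p)\Big(1-\frac{5-\beta-4/\beta}{n}\Big).$$

This is positive because $\beta+4/\beta\ge4$ and $n\ge2$. ∎

### A.2 The remaining cases of Lemma 2

**Case 2.** Let $g$ be mollified. In (4), take $U=\psi I$ and $A_i=\mathbf e_ib^\top-b\,\mathbf e_i^\top$, where $\psi$ is a cutoff and $b$ is a smooth vector field. For $p=2$, we have $\sum_iA_iA_i^\top=|b|^2I$. Using (3), the three terms of (4) contribute

$$-\psi\nabla\psi\cdot\nabla e,\qquad \psi\nabla\psi\cdot\nabla e+\psi^2\,b\cdot\nabla e,\qquad \big(|\nabla\psi|^2+\psi^2|b|^2\big)e .$$

Taking $b=-\nabla e/(2(e+\varepsilon))$ yields

$$\int\psi^2\big|\nabla\sqrt{e+\varepsilon}\big|^2\le\int|\nabla\psi|^2e .$$

Let $\varepsilon\to0$ and remove the mollification. Sobolev embedding bounds $\sqrt e$ in $L^q(B_{1/2})$ by $C_q\Theta(1)^{1/2}$ for every finite $q$. Hölder's inequality gives $\Theta(r)\le C_qr^{2-4/q}\Theta(1)$ for $q>2$.

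**Case 3.** Let $\bar\mu\in\mathcal C$ be the average of $\mu_\xi$ over $B_1$. Write $\xi_s=\xi'+s(\xi-\xi')$, and define the vector field $j(\xi,\cdot)$ by

$$j\,\mu_\xi=\frac1{|B_1|}\int_{B_1}\int_0^1\sum_i(\xi-\xi')_i\,v_i(\xi_s,\cdot)\,\mu_{\xi_s}\,ds\,d\xi' .$$

Since $\mu_{\xi_s}\le\Gamma\mu_\xi$, Minkowski's inequality and polar coordinates give

$$\|j(\xi,\cdot)\|_{L^2(\mu_\xi)}\le C\sqrt\Gamma\int_{B_1}\sqrt{e(\xi')}\,|\xi-\xi'|^{1-p}d\xi' .$$

By Young's inequality, $\iint|j|^2d\mu_\xi\,d\xi\le C\Gamma\,\Theta(1)$. By (1), $\int f\,d(\mu_\xi-\bar\mu)=\int\nabla f\cdot j\,d\mu_\xi$ for almost every $\xi$.

Take a radial cutoff $0\le\psi\le1$ that equals $1$ on $B_{1/2}$. For $0<t<1$, the pair

$$\tilde\mu=(1-t\psi)\mu+t\psi\bar\mu,\qquad \tilde v_i\tilde\mu=\big((1-t\psi)v_i-t\,\partial_i\psi\,j\big)\mu$$

is a competitor. As $\tilde\mu\ge(1-t\psi)\mu$, its energy is at most

$$\iint\sum_i\frac{|(1-t\psi)v_i-t\,\partial_i\psi\,j|^2}{1-t\psi}\,d\mu_\xi\,d\xi .$$

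Differentiating at $t=0^+$ gives

$$\int\psi e\le-2\iint\sum_i\partial_i\psi\;v_i\cdot j\,d\mu_\xi\,d\xi .$$

Only the radial velocity on $B_1\setminus B_{1/2}$ appears on the right. By the integrated form of (5), which passes to the unmollified $g$, its energy is at most $C(\Theta(1)-\Theta(\frac12))$. Therefore

$$\Theta(\tfrac12)^2\le C\Gamma\,\Theta(1)\big(\Theta(1)-\Theta(\tfrac12)\big).$$

This implies $\Theta(\frac12)\le(1-c/\Gamma)\Theta(1)$ for some $c=c(p)>0$. Iterate over dyadic radii. ∎

### A.3 A criterion for minimality

Let $M$ be a sphere, a cone $M_a$ or a ball. Write $\nabla^M$ for the tangential gradient in the first two cases, set to zero at the vertex of the cone. For a ball, let $\nabla^M$ be the full gradient.

**Lemma 3** *Let $p\ge3$. Let $\varphi:(B_1\setminus\{0\})\times\mathbb R^d\to\mathbb R^p$ be $C^1$, with $|\varphi|+|\nabla_x\varphi|+r|\nabla_\xi\varphi|\le C/r$ for bounded $x$. Suppose that*

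$$H:=\operatorname{div}_\xi\varphi+\tfrac12\sum_i|\nabla^M\varphi_i|^2\le0\qquad\text{for }x\in M .$$

*If a labelling satisfies $H=0$ and $v_i=\nabla^M\varphi_i$ almost everywhere for $\mu_\xi\,d\xi$, then it is harmonic.*

*Proof.* We first check that the velocities of any competitor $(\tilde\mu,\tilde v)$ are tangential. If a smooth function $F$ vanishes on $M$, testing (1) with $fF$ for all $f$ gives $\nabla F\cdot\tilde v_i=0$ almost everywhere. At the vertex, test with $x_l\psi(x/\delta)$, where $\psi$ is a cutoff equal to $1$ near $0$. As $\delta\to0$, this gives $\tilde\mu_\xi(\{0\})\,\tilde v_i(\xi,0)=0$. Hence

$$\mathcal I(\tilde\mu,\tilde v):=\iint\Big(\operatorname{div}_\xi\varphi+\sum_i\nabla_x\varphi_i\cdot\tilde v_i\Big)d\tilde\mu_\xi\,d\xi\le\tfrac12E(\tilde\mu,\tilde v),$$

with equality for $(\mu,v)$.

By density, (1) may be tested with compactly supported $C^1$ functions of $(\xi,x)$. Test the equations of both labellings with $\varphi_i$, cut off near $\partial B_1$ and on $B_\delta$. The outer cutoff terms agree, and the inner ones are $O(\delta^{p-2})$. Thus $\mathcal I(\tilde\mu,\tilde v)=\mathcal I(\mu,v)$. ∎

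We use two extensions of this lemma.

**Additional variables.** The conclusion persists when the labelling is extended to be constant in additional variables. Set the additional components of $\varphi$ to zero and use the same proof.

**Lipschitz certificates.** If $M$ is a ball, $\varphi$ need only be locally Lipschitz in $x$, provided that $H\le0$ for almost every $x\in\mathbb R^d$ and $\varphi(\xi,\cdot)$ is smooth near $\operatorname{supp}\mu_\xi$. Indeed, mollification in $x$ preserves $H\le0$ by Jensen's inequality. The corresponding values $\mathcal I(\mu,v)$ tend to $\frac12E(\mu,v)$ by dominated convergence.

### A.4 A family of certificates on cones

On the cone, put $z=\rho/r^\alpha$, $t=\omega\cdot\theta$ and $y=1-t\in[0,2]$. Take affine functions $h,q$ and a quadratic $f_0$ of $z$, with $h(1)=1$ and $f_0(1)=f_0'(1)=0$. Define

$$\varphi=r^{2\alpha-1}\big[f\,\omega+a^2zh\,(\theta-t\omega)\big],\qquad f=\tfrac12\alpha z^2-f_0-a^2zq\,y . \tag{12}$$

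This is a polynomial of degree at most two in $(\rho,\rho\theta)$. It therefore extends to $\mathbb R^{p+1}$ with the bounds required in Lemma 3. At $z=t=1$, its tangential gradients are the velocities of the cone labelling.

As a field on the $\omega$-sphere, $\theta-t\omega$ has divergence $-nt$. Hence, for $\rho>0$,

$$\begin{aligned}
r^{2-2\alpha}\operatorname{div}_\xi\varphi&=2\kappa f-\alpha zf_z-na^2zh\,t,\\
r^{2-2\alpha}\sum_i|\nabla^M\varphi_i|^2&=f_z^2+na^2h^2+a^2\big(a^2((zh)')^2+q^2-h^2\big)(1-t^2).
\end{aligned}$$

Use $\alpha(\alpha+k)=na^2$ and $1-t^2=y(2-y)$ to obtain

$$r^{2-2\alpha}H=H_0+a^2yH_1+\tfrac12a^2y^2H_2, \tag{13}$$

where

$$\begin{aligned}
H_0&=-2\kappa f_0+\tfrac12(f_0')^2+\tfrac12na^2(z-h)^2,\\
H_1&=-2\kappa zq+f_0'\,(zq)'+nzh+a^2((zh)')^2+q^2-h^2,\\
H_2&=a^2((zq)')^2-a^2((zh)')^2-q^2+h^2 .
\end{aligned}$$

In particular, $H=0$ at $z=t=1$. If $H\le0$ for $\rho>0$, then $\operatorname{div}_\xi\varphi\le0$ at the vertex by continuity. So only the sign of (13) needs to be checked.

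### A.5 Proof of Theorem 3

**(a)** Let $\alpha=\alpha_p$, $w=z-1$ and $\eta=2/\beta-1$. Since $4na^2=L$, (11) gives the exact identities

$$na^2(1+\eta)^2=\kappa^2,\qquad a^2(1-\eta)^2=\kappa^2-k . \tag{14}$$

Choose $f_0=\frac12\kappa w^2$, $h=1-\eta w$ and $q=\kappa(1+\gamma w)$, where $\gamma$ is defined by

$$\kappa^2(1-\gamma)=n(1-\eta)-4a^2\eta(1-\eta)+2\eta .$$

The first identity in (14) gives $H_0\equiv0$. Next,

$$H_1=\kappa^2\big[-1+(\gamma-1)w+\gamma^2w^2\big]+n\big[1+(1-\eta)w-\eta w^2\big]+a^2(1-\eta-2\eta w)^2-(1-\eta w)^2 .$$

Its constant term vanishes by the second identity in (14). Its linear term vanishes by the choice of $\gamma$. Thus $H_1=Aw^2$ and $H_1+H_2=b_0+b_1w+b_2w^2$, with

$$\begin{aligned}
A&=\kappa^2\gamma^2-n\eta+(4a^2-1)\eta^2,\\
b_0&=a^2\kappa^2(1+\gamma)^2-2\kappa^2+n,\\
b_1&=4a^2\kappa^2\gamma(1+\gamma)+4a^2\eta(1-\eta)-2\kappa^2\gamma-2\eta,\\
b_2&=4a^2\kappa^2\gamma^2-n\eta .
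\end{aligned}$$

Table 1: Parameters of the certificates. Decimal entries are rounded to three places.

| $p$ | $\kappa^2$ | $a^2$ | $\eta$ | $\gamma$ | $A$ | $b_0$ | $b_1$ | $b_2$ |
|---|---|---|---|---|---|---|---|---|
| 3 | 1.522 | 0.636 | 0.094 | −0.172 | −0.129 | −0.380 | 0.000 | −0.074 |
| 4 | 2.155 | 0.385 | 0.366 | −0.057 | −1.019 | −0.571 | −0.308 | −1.087 |
| 5 | 3 | 3/16 | 1 | 1/3 | −47/12 | −1 | −3 | −15/4 |

In each row, $A<0$, $b_2<0$ and $b_1^2<4b_0b_2$, with margins far larger than the rounding error. Hence $H_1+\frac12yH_2\le0$ at $y=0$ and at $y=2$, and therefore on $[0,2]$. Lemma 3 applies.

**(b)** For $p=6$ and $\theta\in S^5$, take

$$\varphi=r^{-1}\big[\theta-t\omega+(\tfrac58-2y)\,\omega\big].$$

At $\theta=\omega$, its tangential gradients are $\partial_i\omega$. Moreover,

$$r^2H=-5t+\tfrac52-8y+\tfrac12\big(5+3(1-t^2)\big)=-\tfrac32y^2 .$$

Lemma 3 and its first extension prove the first claim. By scaling, the claim holds on every ball.

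For the second claim, let $M=S^5\times(\{0\}\cup\{1/j:j\ge1\})$. Choose a dense sequence $(\xi_j)$ in $B_1$. Place on $S^5\times\{1/j\}$ a copy of the preceding labelling, centred at $\xi_j$ and of mass $2^{-j}$.

Each of these spheres is open and closed in $M$. By (1), every competitor gives it the constant mass $2^{-j}$ and restricts to a competitor on it. So the sum is harmonic. The first moment of the $j$-th component is a continuous function of the measure $\mu_\xi$, and it has an essential discontinuity at $\xi_j$. ∎

### A.6 Proof of Theorem 4

Both examples start from a compact submanifold $\mathcal T$ of the unit sphere of $\mathbb R^d$ and a map $\pi:\mathcal T\to S^n$. The map is a Riemannian submersion when $S^n$ is given radius $a$. Its fibres carry probability measures $\sigma_\omega$, which horizontal transport maps to one another.

Let $\mu_\xi$ be the dilation of $\sigma_\omega$ by $r^\alpha$. The cone $\mathcal K$ over $\mathcal T$ submerses onto the untruncated cone of Section 5.1 through $\rho=|x|$ and $\theta=\pi(x/|x|)$. Lifting the velocities of the cone labelling horizontally makes $\mu$ a labelling. Equation (1) holds away from $\xi=0$, and the origin is removable because the integrals $\int f\,d\mu_\xi$ are bounded. Clearly $W_2(\mu_\xi,\mu_0)=r^\alpha$. The pullback of (12) to $\mathcal K$ satisfies (13).

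**(a)** Take the Hopf fibration $\pi:S^7\to S^4$ with uniform fibre measures. Here $a=\frac12$, $\kappa^2=\frac{13}4$ and $\mathcal K=\mathbb R^8$. With $w=z-1$, $f_0=\frac12\kappa w^2$, $h=1$ and $q=\kappa$, (13) becomes

$$-\tfrac98w^2+\tfrac3{16}wy-\tfrac{27}{128}y^2\le0 .$$

The certificate is locally Lipschitz in $x$ and smooth for $x\ne0$. The second extension of Lemma 3 applies.

**(b)** We construct the submersion and then extend the certificate from $\mathcal K$ to $\mathbb R^d$.

*The submersion.* Use the 64-dimensional real Clifford algebra of $\mathbb R^6$, in which $\mathbf e^2=|\mathbf e|^2$ and the basis monomials are orthonormal. Multiplication on either side by $G=\mathrm{Spin}(6)$ is isometric. Set

$$\mathcal T=N^{-1/2}\{(g_1,\dots,g_N):g_j\in G\},\qquad h_j=g_1\cdots g_j,\qquad \pi=h_N\mathbf e_1h_N^{-1}.$$

Let $\sigma_\omega$ be Haar measure conditioned on $\pi=\omega$.

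At a point with $\pi=\omega$, take a unit vector $\mathbf e\perp\omega$ and put $X=\frac12\mathbf e\omega$. Then $X^2=-\frac14$ and $[X,\omega]=\mathbf e$. The flow $h_j\mapsto\exp(jsX/N)h_j$ moves $\pi$ with velocity $\mathbf e$ and maps fibre measures to fibre measures. It sends $g_j$ to

$$h_{j-1}^{-1}\exp(sX/N)h_j=\cos(as)\,g_j+\sin(as)\,h_{j-1}^{-1}\mathbf e\omega h_j,\qquad a=\frac1{2N}.$$

Its orbits are therefore great circles of speed $a$.

A general tangent vector is $N^{-1/2}(h_{j-1}^{-1}Y_jh_j)_j$ with bivectors $Y_j$. Its image under $d\pi$ is $[\sum_jY_j,\omega]$. Its inner product with the velocity of the flow is

$$N^{-2}\Big\langle X,\sum_jY_j\Big\rangle=a^2\,\mathbf e\cdot\Big[\sum_jY_j,\omega\Big].$$

So the great circles are horizontal, and $\pi$ is a submersion of the required kind. Each horizontal vector of $\mathcal K$ is tangent to a plane contained in $\mathcal K$. The second fundamental form of $\mathcal K$ therefore vanishes on horizontal vectors.

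*The certificate on $\mathcal K$.* Take $f_0=0$, $h=z$ and $q=\kappa z$. Since $\kappa^2=4+5a^2$,

$$H_0=0,\qquad H_1=-a^2z^2,\qquad H_2=(4a^2-1)(\kappa^2-1)z^2\le0 .$$

The certificate is $r^{-1}(\frac12\alpha\rho^2\omega+\Psi)$, where $\Psi=a^2\rho^2(\theta-t\omega-\kappa y\,\omega)$. Note that $\alpha\le\frac54a^2$.

*The extension.* Let $\delta=\operatorname{dist}(x,\mathcal K)$, and let $x_*$ be a nearest point of $\mathcal K$. Finding $x_*$ amounts to maximising an inner product separately over each of the $N$ copies of $G$. A fixed tubular neighbourhood of $G$ thus shows that $x_*$ is unique and smooth when $\delta<c_0|x|/\sqrt N$.

In that region, the differential of $x_*$ is the tangential projection followed by $(I-S)^{-1}$. Here $S$ is the shape operator of $\mathcal K$ for the normal vector $x-x_*$. As $\mathcal T$ is a product of copies of $N^{-1/2}G$, we have $\|S\|\le C\sqrt N\delta/|x|$. The constants $c_0$ and $C$, here and below, are absolute.

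Let $\chi$ be a fixed cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $\Lambda\ge1$ and $N$ large in terms of $\Lambda$, define

$$\varphi=r^{-1}\Big[\tfrac12\alpha(|x|^2-\delta^2)\,\omega-\delta^2\omega+\chi\Big(\frac{\delta}{\Lambda a|x|}\Big)\Psi(\omega,x_*)\Big].$$

This is locally Lipschitz in $x$ and smooth near $\mathcal K\setminus\{0\}$. On $\mathcal K\setminus\{0\}$, its normal derivative is zero. We check $H\le0$ in two regions, using $\operatorname{div}(\omega/r)=4/r^2$.

Suppose first that $\delta\ge\Lambda a|x|$. The function $r\varphi+\delta^2\omega$ and its $\omega$-derivatives are at most $Ca^2|x|^2$. Its $x$-gradient is at most $Ca|x|$. Hence, almost everywhere,

$$r^2H\le-4\delta^2+Ca^2|x|^2+\tfrac12(2\delta+Ca|x|)^2\le-\delta^2+C'a^2|x|^2 .$$

Fix $\Lambda$ with $\Lambda^2\ge C'$. Then $H\le0$ in this region.

Suppose next that $\delta<\Lambda a|x|$. Since $|x|^2-\delta^2=|x_*|^2$, the field $\varphi$ is the certificate on $\mathcal K$, evaluated at $x_*$, minus $\delta^2\omega/r$. The gradients of these two parts are orthogonal. Let $b_i=r\nabla^{\mathcal K}\varphi_i(x_*)$. The inequality on $\mathcal K$ gives

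$$r^2H\le-2\delta^2+\tfrac12\sum_i\big(|(I-S)^{-1}b_i|^2-|b_i|^2\big).$$

Each $b_i$ is horizontal, so $\langle Sb_i,b_i\rangle=0$. Also $|b_i|\le Ca|x|$. The sum is therefore at most $C\|S\|^2a^2|x|^2\le C\delta^2/N$. For large $N$, we get $H\le0$ here as well, and the second extension of Lemma 3 applies.

The first extension of Lemma 3 gives the statement for larger $p$. ∎
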